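# The ε-subdifferential formula for composed convex optimization problems at a single tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boţ, Hodrea and Wanka proved that a closedness type regularity condition is equivalent to the validity of their formula for the ε-subdifferential of $F=f+g\circ h$ at all points and for all $\varepsilon\ge0$. Under their convexity and lower semicontinuity assumptions we determine when one value $\varepsilon>0$ is enough. We characterize the validity of the formula for a fixed $\varepsilon>0$ and introduce a threshold $\tau(F)\in[0,+\infty]$. Under a condition on $\operatorname{dom}F$, which holds in finite dimensions and for domains with closed affine hull in Banach spaces, the formula for one $\varepsilon\in(0,\tau(F))$ implies the regularity condition, and hence the formula for all $\varepsilon\ge0$. For every $F$ and every $\varepsilon>\tau(F)$ this implication fails for some representation of $F$. Any $\varepsilon>0$ suffices if $F$ is real-valued and not affine. The same is true if $F$ is finite and continuous at some point and $g$ agrees on its domain with a real-valued continuous convex function.

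**Key Words.** conjugate functions, composed convex functions, ε-subdifferential, regularity conditions, affine minorants

## 1 Introduction

An optimization problem is usually solved only up to a tolerance $\varepsilon>0$ fixed in advance. A point is ε-optimal exactly when zero belongs to the ε-subdifferential of the objective function at that point. Calculus rules for this set, which go back to [10] (see also [15]), therefore provide certificates of approximate optimality. It is natural to ask what such a rule requires of the data when it is needed only for the prescribed tolerance.

For objective functions $F=f+g\circ h$, Boţ, Hodrea and Wanka [7] gave a formula for $\partial_\varepsilon F$. They showed that it holds for all $\varepsilon\ge0$ if and only if a closedness condition (RC) is fulfilled. Related characterizations were later obtained for perturbation functions [5], for prescribed duality gaps [2] and for the zero duality gap of sums [4]. The closest results we know are those of Dinh, Goberna, López and Volle [8, Theorem 3.1] and of Dinh, Goberna and Volle [9, Theorem 5.2]. Without assuming convexity, they reduce the tolerances in formulae of this kind to an interval $(0,\bar\varepsilon)$ and $[0,\bar\varepsilon]$, respectively. These results still use a continuum of tolerances reaching down to zero. Other recent work avoids regularity conditions in finite dimensions by restricting the functions [13], or relaxes cone convexity [14].

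We show, in the setting of [7], that one positive tolerance often carries all the information. Write $(E_\varepsilon)$ for the statement that the formula holds at every point of $\operatorname{dom}F$ for the given $\varepsilon$.

- We give a necessary and sufficient condition for $(E_\varepsilon)$ with $\varepsilon>0$ fixed. If (RC) fails, the tolerances for which $(E_\varepsilon)$ fails form an interval with infimum $0$, and every such interval occurs (Theorem 2 and Remark 1).
- Under the domain condition (H) of Section 2, $(E_\varepsilon)$ is equivalent to (RC) for each $\varepsilon\in(0,\tau(F))$. For no function $F$ can the bound $\tau(F)$ be raised (Theorems 3 and 4).
- If $F$ is finite and continuous at some point and $g$ agrees on its domain with a real-valued continuous convex function, then $(E_\varepsilon)$ is equivalent to (RC) for each $\varepsilon>0$ (Theorem 5).

Section 2 restates the formula in terms of affine minorants. Section 3 proves the main results and applies them to duality gaps and ε-optimality conditions. Section 4 treats linear operators, finite dimensional spaces and cone constraints.

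## 2 Preliminary notions and results

Let $X$ and $Y$ be separated locally convex spaces, whose duals carry the weak\* topologies. Let $K\subseteq Y$ be a nonempty closed convex cone with dual cone $K^*$. As in [7], we assume throughout that:

- $f:X\to\overline{\mathbb R}$ and $g:Y\to\overline{\mathbb R}$ are proper, convex and lower semicontinuous, and $g$ is $K$-increasing;
- $h:X\to Y\cup\{\infty_Y\}$ is proper and $K$-convex, and for each $\lambda\in K^*$ the function $\lambda h$, equal to $\langle\lambda,h(\cdot)\rangle$ on $\operatorname{dom}h$ and to $+\infty$ elsewhere, is lower semicontinuous;
- $F=f+g\circ h$ is proper, where $g(\infty_Y)=+\infty$.

We call $(Y,K,f,g,h)$ a *representation* of $F$ and put $D=\operatorname{dom}F$. Monotonicity of $g$ gives $\operatorname{dom}g^*\subseteq K^*$. Hence $g\circ h=\sup_{\lambda\in\operatorname{dom}g^*}(\lambda h-g^*(\lambda))$, and $F$ is convex and lower semicontinuous.

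For $x\in D$ and $\varepsilon\ge0$ let
$$R_\varepsilon(x)=\bigcup_{\substack{\varepsilon_1,\varepsilon_2,\varepsilon_3\ge0\\ \varepsilon_1+\varepsilon_2+\varepsilon_3=\varepsilon}}\ \bigcup_{\lambda\in K^*\cap\partial_{\varepsilon_3}g(h(x))}\big(\partial_{\varepsilon_1}f(x)+\partial_{\varepsilon_2}(\lambda h)(x)\big).$$
The two conditions to be compared are
$$(E_\varepsilon)\qquad \partial_\varepsilon F(x)=R_\varepsilon(x)\quad\text{for all }x\in D,$$
$$(RC)\qquad \operatorname{epi}f^*+\bigcup_{\lambda\in K^*}\big(\operatorname{epi}(\lambda h)^*+(0,g^*(\lambda))\big)\ \text{ is closed}.$$

Let $\mathcal A(\varphi)$ be the set of continuous affine minorants of a function $\varphi$, and put $\mathcal A=\mathcal A(F)$. We identify $(p,r)\in X^*\times\mathbb R$ with $\langle p,\cdot\rangle-r$. Then $\mathcal A(\varphi)=\operatorname{epi}\varphi^*$, and the set in (RC) becomes
$$\mathcal M=\{a_1+a_2+\beta:\ \lambda\in K^*,\ a_1\in\mathcal A(f),\ a_2\in\mathcal A(\lambda h),\ \beta\in\mathbb R,\ \langle\lambda,\cdot\rangle+\beta\le g\}.$$
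This is a convex subset of $\mathcal A$. It is *downward closed*, meaning that $a-c\in\mathcal M$ whenever $a\in\mathcal M$ and $c\ge0$.

**Theorem 1** ([6]; [7, Theorems 1–3]) *Condition (RC) holds if and only if $\mathcal M=\mathcal A$, and if and only if $(E_\varepsilon)$ holds for all $\varepsilon\ge0$.*

We shall also use the Moreau–Rockafellar theorem [15, Theorem 2.8.7]. If $\varphi,\psi$ are proper and convex and $\varphi$ is continuous at a point of $\operatorname{dom}\varphi\cap\operatorname{dom}\psi$, then
$$\mathcal A(\varphi+\psi)=\mathcal A(\varphi)+\mathcal A(\psi).\tag{1}$$

**Definition 1** For $a\in\mathcal A$ put $\gamma_a=(F-a)|_D\ge0$ and $w(a)=\sup\gamma_a$. For $\varepsilon>0$ let
$$\mathcal U_\varepsilon=\{a\in\mathcal A:\ \gamma_a(x)\ge\varepsilon\text{ for some }x\in D\}.$$
For $a,b\in\mathcal A$ write $b\preceq a$ if $t\gamma_b\le\gamma_a$ for some $t>0$. Finally, set
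$$\omega(F)=\inf_{a\in\mathcal A}w(a),\qquad \tau(F)=\inf_{a\in\mathcal A}\ \sup_{b\preceq a}w(b).$$

Both numbers depend only on $F$, and $0\le\omega(F)\le\tau(F)\le+\infty$. The set $\{b:b\preceq a\}$ is the face of $\mathcal A$ generated by $a$. Since $(1-t)\gamma_a+t\gamma_b$ and $(1+t)\gamma_a-t\gamma_b$ are nonnegative for $b\preceq a$ and small $t>0$, we have
$$b\preceq a\ \Longrightarrow\ a\pm t(b-a)\in\mathcal A\ \text{ for small }t>0.\tag{2}$$
A proper convex lower semicontinuous function is continuous on every segment in its domain. Therefore each $\gamma_a(D)$ is an interval.

The first lemma isolates a computation contained in the proofs of [7].

**Lemma 1** *Let $x\in D$, $\varepsilon\ge0$, $p\in X^*$ and $a=F(x)-\varepsilon+\langle p,\cdot-x\rangle$. Then $p\in\partial_\varepsilon F(x)$ if and only if $a\in\mathcal A$, and $p\in R_\varepsilon(x)$ if and only if $a\in\mathcal M$. Hence $(E_\varepsilon)$ fails exactly when $\varepsilon\in\gamma_a(D)$ for some $a\in\mathcal A\setminus\mathcal M$.*

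**Proof.** The first equivalence is the definition of $\partial_\varepsilon F(x)$. If $a=a_1+a_2+\beta\in\mathcal M$, put
$$\varepsilon_1=f(x)-a_1(x),\quad \varepsilon_2=(\lambda h)(x)-a_2(x),\quad \varepsilon_3=g(h(x))-\langle\lambda,h(x)\rangle-\beta.$$
These numbers are nonnegative and have sum $\varepsilon$. The linear parts of $a_1$ and $a_2$ lie in $\partial_{\varepsilon_1}f(x)$ and $\partial_{\varepsilon_2}(\lambda h)(x)$, and $\lambda\in\partial_{\varepsilon_3}g(h(x))$. So $p\in R_\varepsilon(x)$. Conversely, given a decomposition of $p\in R_\varepsilon(x)$, the same three equations determine $\beta$ and the constant terms of $a_1,a_2$, and show that $a\in\mathcal M$. ∎

**Lemma 2** *If $\varepsilon>0$ and $a\in\mathcal U_\varepsilon$, then there is $c\ge0$ with $a+c\in\mathcal A$ and $\varepsilon\in\gamma_{a+c}(D)$.*

**Proof.** Take $x$ with $\gamma_a(x)\ge\varepsilon$ and let $m=\inf\gamma_a$. If $\gamma_a(x)-m\le\varepsilon$, choose $c=\gamma_a(x)-\varepsilon\in[0,m]$. Otherwise choose $c=m$. The interval $\gamma_{a+m}(D)$ then has infimum $0$ and contains a number greater than $\varepsilon$. ∎

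Put $Z=\operatorname{span}(D-D)$. Some of our results use the condition
$$(H)\qquad \text{the closure of }D-D\text{ in }Z\text{ is a neighbourhood of }0\text{ in }Z.$$
It holds if $D$ has an interior point relative to its affine hull. Since $D-D$ is convex, symmetric and absorbing in $Z$, it also holds if $Z$ is barrelled. This covers finite dimensional $X$, as well as domains with closed affine hull in Banach or Fréchet spaces.

**Lemma 3** *Assume (H) and let $0\le\rho<+\infty$. The convex set $Q_\rho=\{b|_D:b\in\mathcal A,\ w(b)\le\rho\}$ is compact for pointwise convergence on $D$. It is metrizable if $D$ is separable.*

**Proof.** Let $(b_i)$ be a net in $\mathcal A$ with $w(b_i)\le\rho$, and let $b$ be one of its members. Then $|b_i-b|\le\rho$ on $D$. The linear parts of $b_i-b$ are thus bounded by $2\rho$ on $D-D$, and by (H) they are equicontinuous on $Z$.

By the Alaoglu–Bourbaki theorem a subnet of these linear parts converges pointwise on $Z$ to a continuous functional. It extends to $X$ by the Hahn–Banach theorem. Along a further subnet the values $b_i(x_0)$ converge at a fixed $x_0\in D$. As $D\subseteq x_0+Z$, this subnet converges on $D$ to a continuous affine function, which lies between $F-\rho$ and $F$ there.

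Finally, evaluations at a countable dense subset of $D$ separate the points of the compact set $Q_\rho$, which gives metrizability. ∎

## 3 The general case

We begin with the exact regularity condition for a prescribed tolerance.

**Theorem 2** *For $\varepsilon>0$, the formula $(E_\varepsilon)$ holds if and only if*
$$(RC_\varepsilon)\qquad\mathcal U_\varepsilon\subseteq\mathcal M.$$
*In that case $(E_\eta)$ holds for all $\eta\ge\varepsilon$. If (RC) fails, the set $I$ of all $\varepsilon\ge0$ for which $(E_\varepsilon)$ fails is an interval with infimum $0$, possibly $\{0\}$.*

**Proof.** By Lemma 1, $(RC_\varepsilon)$ implies $(E_\varepsilon)$. Conversely, assume $(E_\varepsilon)$ and let $a\in\mathcal U_\varepsilon$. Lemmas 1 and 2 give $c\ge0$ with $a+c\in\mathcal M$, so $a\in\mathcal M$. The second assertion follows from $\mathcal U_\eta\subseteq\mathcal U_\varepsilon$.

If (RC) fails, take $a\in\mathcal A\setminus\mathcal M$. Then $b=a+\inf\gamma_a$ also lies in $\mathcal A\setminus\mathcal M$. Thus $I\supseteq\gamma_b(D)$ is nonempty and has infimum $0$. By the second assertion it is an interval. ∎

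In particular, (RC) always follows from $(E_0)$ together with $(E_{\varepsilon_n})$ for one positive sequence $\varepsilon_n\to0$. We now pass to a single tolerance. As $\mathcal M$ is convex, Theorems 1 and 2 show that $(E_\varepsilon)$ implies (RC) whenever
$$\mathcal A=\operatorname{conv}(\mathcal U_\varepsilon\cup\mathcal M).\tag{3}$$
The difficulty is that no closure may be taken in (3). We use a greedy exhaustion, a familiar device in convexity, and then absorb the remainder into the first term.

**Theorem 3** *Let $\varepsilon>0$, and suppose that either*

*(a) $\varepsilon<\omega(F)$, or*

*(b) condition (H) holds and $\varepsilon<\tau(F)$.*

*Then $\mathcal A=\operatorname{conv}\mathcal U_\varepsilon$. Consequently $(E_\varepsilon)$ is equivalent to (RC), and it implies $(E_\eta)$ for every $\eta\ge0$.*

**Proof.** Put $W=\{u\in\mathcal A:w(u)>\varepsilon\}\subseteq\mathcal U_\varepsilon$. In case (a) we have $W=\mathcal A$. In case (b) the inequality $\varepsilon<\tau(F)$ gives:
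$$\text{for each }a\in\mathcal A\text{ there are }u\in W\text{ and }t>0\text{ with }t\gamma_u\le\gamma_a.\tag{4}$$

Let $a_0\in\mathcal A\setminus W$ and $r_0=1$. Given $a_n\in\mathcal A$ and $r_n>0$, call $t\in(0,r_n/2]$ admissible if $t\gamma_u\le r_n\gamma_{a_n}$ for some $u\in W$. By (4) the supremum $s_n$ of the admissible numbers is positive. Choose an admissible $t_{n+1}>s_n/2$ and a corresponding $u_{n+1}\in W$, and set
$$r_{n+1}=r_n-t_{n+1},\qquad a_{n+1}=\frac{r_na_n-t_{n+1}u_{n+1}}{r_{n+1}}.$$
Then $r_{n+1}>0$, and on $D$
$$r_{n+1}(F-a_{n+1})=r_n\gamma_{a_n}-t_{n+1}\gamma_{u_{n+1}}\ge0.$$
So $a_{n+1}\in\mathcal A$, the functions $r_n\gamma_{a_n}$ decrease, and
$$a_0=\sum_{k=1}^nt_ku_k+r_na_n,\qquad \sum_{k=1}^nt_k+r_n=1.\tag{5}$$

We claim that $r:=\lim r_n=0$. Suppose that $r>0$. From $r_n\gamma_{a_n}\le\gamma_{a_0}\le\varepsilon$ we get $w(a_n)\le\varepsilon/r$, and by monotonicity $\gamma_{a_n}$ converges pointwise on $D$. By Lemma 3 the limit is $\gamma_a$ for some $a\in\mathcal A$, and $r\gamma_a\le r_n\gamma_{a_n}$ for all $n$.

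By (4) there are $u\in W$ and $t\in(0,1/2]$ with $t\gamma_u\le\gamma_a$. Then $rt$ is admissible at every step. Hence $t_{n+1}>rt/2$ for all $n$, contradicting $\sum t_k\le1$. This proves the claim.

Now let $v_n=(t_1u_1+r_na_n)/(t_1+r_n)\in\mathcal A$. Since $\gamma_{a_n}\ge0$,
$$w(v_n)\ge\frac{t_1}{t_1+r_n}\,w(u_1)>\varepsilon$$
for large $n$. For such $n$, relation (5) reads $a_0=(t_1+r_n)v_n+\sum_{k=2}^nt_ku_k\in\operatorname{conv}W$. ∎

A convex function that is bounded on the whole space is constant. Thus $\omega(F)=+\infty$ if $F$ is real-valued and not affine, and then any single $\varepsilon>0$ suffices, in every locally convex space.

The next result shows that Theorem 3 is sharp for each individual $F$. It does not use (H).

**Theorem 4** *Let $\varepsilon>0$. The implication $(E_\varepsilon)\Rightarrow(RC)$ holds for every representation of $F$ if and only if $\mathcal A=\operatorname{conv}\mathcal U_\varepsilon$. If $\varepsilon>\tau(F)$, then $F$ has a representation that satisfies $(E_\varepsilon)$ but not (RC).*

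**Proof.** Sufficiency follows from (3). Suppose that $a\in\mathcal A\setminus\operatorname{conv}\mathcal U_\varepsilon$, and put
$$\mathcal N=\operatorname{conv}\mathcal U_\varepsilon\ \cup\ \{b\in\mathcal A:\inf\gamma_b>0\}.$$
This set is convex and downward closed, and its pointwise supremum is $F$. It does not contain $a+\inf\gamma_a$, because $\operatorname{conv}\mathcal U_\varepsilon$ is downward closed.

Take $Y=\mathbb R^{\mathcal N}$ with the product topology, $K=\mathbb R_+^{\mathcal N}$, and
$$f=0,\qquad h(x)=(b(x))_{b\in\mathcal N},\qquad g(y)=\sup_{b\in\mathcal N}y_b.$$
This is a representation of $F$. The elements of $Y^*$ are the finitely supported families, and $\langle\lambda,\cdot\rangle+\beta\le g$ exactly when $\lambda\ge0$, $\sum_b\lambda_b=1$ and $\beta\le0$. Hence $\mathcal M=\mathcal N$. So $(E_\varepsilon)$ holds by Theorem 2, while (RC) fails.

If $\varepsilon>\tau(F)$, choose $a\in\mathcal A$ such that $w(b)<\varepsilon$ for all $b\preceq a$. Whenever $a$ is written as a convex combination of elements of $\mathcal A$, each $b$ with positive weight satisfies $b\preceq a$, so $b\notin\mathcal U_\varepsilon$. Thus $a\notin\operatorname{conv}\mathcal U_\varepsilon$. ∎

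For a large class of representations there is no restriction on $\varepsilon$, even if $\tau(F)=0$.

**Theorem 5** *Suppose that $F$ is finite and continuous at some point $x_0$, and that $g$ coincides on $\operatorname{dom}g$ with a continuous convex function $g_0:Y\to\mathbb R$. Then, for every $\varepsilon>0$, relation (3) holds and $(E_\varepsilon)$ is equivalent to (RC).*

**Proof.** We first show that $g_0$ is $K$-increasing. Fix $y_0\in\operatorname{dom}g$, $k\in K$ and $y\in Y$. For $t\ge1$ we have $y_0-tk\in\operatorname{dom}g$ and $g_0(y_0-tk)\le g_0(y_0)$. Therefore
$$g_0\big((1-\tfrac1t)y+\tfrac1t(y_0-tk)\big)\le(1-\tfrac1t)g_0(y)+\tfrac1tg_0(y_0).$$
Letting $t\to\infty$ gives $g_0(y-k)\le g_0(y)$.

Let $a\in\mathcal A$. The function
$$v(y)=\inf_{x\in D}\{f(x)-a(x)+g_0(h(x)+y)\}$$
is convex and bounded above near $0$, and $v(0)=\inf\gamma_a\in[0,+\infty)$. So there is $\lambda\in\partial v(0)$, and
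$$g_0(z)-\langle\lambda,z\rangle\ge a(x)-f(x)-\langle\lambda,h(x)\rangle\qquad(x\in D,\ z\in Y).$$
Let $\beta\in\mathbb R$ be the infimum of the left-hand side over $z$. Then $\langle\lambda,\cdot\rangle+\beta\le g_0\le g$, whence $\lambda\in K^*$. Moreover $a-\beta\le f+\lambda h+\delta_D$.

The set $D$ is a neighbourhood of $x_0$, so $\delta_D$ is continuous at $x_0$. Since $g\circ h$ has a continuous affine minorant, $f$ is bounded above near $x_0$ and thus also continuous there. Applying (1) twice, we obtain $a=b+\nu$, where $b\in\mathcal M$ and $\nu$ is a continuous affine function with $\nu\le0$ on $D$.

If $\nu$ vanishes on $D$, then $\nu=0$ because $D$ has interior points, and $a\in\mathcal M$. Otherwise $\nu(x)<0$ for some $x\in D$, so $b+t\nu\in\mathcal U_\varepsilon$ for some $t\ge1$. Then
$$a=(1-\tfrac1t)b+\tfrac1t(b+t\nu)\in\operatorname{conv}(\mathcal U_\varepsilon\cup\mathcal M).\qquad∎$$

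A single tolerance also measures the largest duality gap over all linear perturbations of $F$, namely
$$\Delta=\sup_{p\in\operatorname{dom}F^*}\Big[\inf_{\lambda\in K^*,\,x^*\in X^*}\{g^*(\lambda)+f^*(x^*)+(\lambda h)^*(p-x^*)\}-F^*(p)\Big].$$

**Corollary 1** *Let $\varepsilon>0$, and assume the hypotheses of Theorem 3 or of Theorem 5. Then, with $\inf\emptyset=+\infty$,*
$$\Delta=\inf\{c\ge0:\ \partial_\varepsilon F(x)\subseteq R_{\varepsilon+c}(x)\text{ for all }x\in D\}.$$

**Proof.** The set $\mathcal M+c$ is convex, downward closed and contains $\mathcal M$. By Lemmas 1 and 2 the stated inclusions are equivalent to $\mathcal U_\varepsilon\subseteq\mathcal M+c$. By (3) this is equivalent to $\mathcal A\subseteq\mathcal M+c$. The last inclusion holds if $c>\Delta$ and fails if $c<\Delta$. ∎

Consider now the problem $(P)$ of minimizing $F$, and its conjugate dual
$$(P^*)\qquad\sup_{\lambda\in K^*,\,x^*\in X^*}\{-g^*(\lambda)-f^*(x^*)-(\lambda h)^*(-x^*)\}.$$
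The ε-optimality conditions of [7, Theorem 4] at $\bar x$ amount to $0\in R_\varepsilon(\bar x)$.

**Theorem 6** *Let $v=\inf F$ be finite, let $\varepsilon>0$, and suppose that $F(x)\ge v+\varepsilon$ for some $x\in D$. If $0\in R_\varepsilon(\bar x)$ for every ε-optimal solution $\bar x$ of $(P)$, then $(P^*)$ has an optimal solution and optimal value $v$. Moreover, for every $\eta\ge0$, a point $\bar x\in D$ is η-optimal if and only if $0\in R_\eta(\bar x)$.*

**Proof.** As $F(D)$ is an interval, there is $\bar x$ with $F(\bar x)=v+\varepsilon$. By Lemma 1 the constant function $v$ belongs to $\mathcal M$, which is the assertion about $(P^*)$. The constants in $\mathcal M$ are therefore exactly those not exceeding $v$. By Lemma 1, $0\in R_\eta(\bar x)$ now means $F(\bar x)-\eta\le v$. ∎

## 4 Special cases

### 4.1 Composition with a linear operator

In separable metrizable spaces, and under (H), the threshold is determined by extreme minorants, and the large space $Y$ of Theorem 4 can be replaced by $X\times\mathbb R$. We call $e\in\mathcal A$ *extreme* if every $b\preceq e$ coincides with $e$ on $D$.

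**Theorem 7** *Let $X$ be separable and metrizable, and let $F$ be proper, convex and lower semicontinuous.*

*(a) If $e\in\mathcal A$ is extreme, then $F$ has a representation with $Y=X\times\mathbb R$, $K=\{0\}$, $f=0$ and $h(x)=(x,0)$ for which $(E_\varepsilon)$ fails exactly when $\varepsilon\in\gamma_e(D)$.*

*(b) If (H) holds, then $\tau(F)=\inf\{w(e):e\in\mathcal A\text{ extreme}\}$. Hence, for $\varepsilon>\tau(F)$, a representation as in (a) satisfies $(E_\varepsilon)$ but not (RC).*

**Proof.** (a) Let $\mathcal N=\{a\in\mathcal A:a|_D\ne e|_D\}$. This set is convex because $e$ is extreme. Its supremum is $F$, since for $a\in\mathcal A$ we have $a-c\in\mathcal N$ for all but at most one $c>0$.

As $X$ is metrizable, $X^*\times\mathbb R$ is a union of countably many weak\* compact convex sets $B_k$. If $(d_j)$ is dense in $D$, then $\mathcal N$ is the union of the compact convex sets
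$$\{a\in\mathcal A\cap B_k:\ \pm(a-e)(d_j)\ge1/i\}.$$
Taking convex hulls of finite unions, we can write $\mathcal N=\bigcup_{n\ge1}C_n$ with $C_n$ nonempty, compact, convex and increasing.

Every $a\in C_n$ satisfies $\inf_D(a-e)<0$. Indeed, $a\ge e$ on $D$ would give $a\preceq e$ and hence $a|_D=e|_D$. The map $(a,x)\mapsto(a-e)(x)$ is affine in each variable and continuous in $a$, so the minimax theorem [15, Section 2.10] yields
$$\inf_{x\in D}\max_{a\in C_n}(a-e)(x)=\max_{a\in C_n}\inf_{x\in D}(a-e)(x)<0.$$
Thus there are $x_n\in D$ and $\eta_n>0$ with $a(x_n)\le e(x_n)-\eta_n$ for all $a\in C_n$.

Let $g$ be the supremum of all continuous affine functions $\alpha$ on $X\times\mathbb R$ such that
$$\alpha(\cdot,0)\le F,\qquad\alpha(x_n,\eta_n/n)\le e(x_n)-\eta_n\quad(n\ge1).\tag{6}$$
If $a\in C_m$, then $\alpha(x,t)=a(x)-st$ satisfies (6) for large $s\ge0$, since only the indices $n<m$ restrict $s$. Hence $g$ is proper, convex and lower semicontinuous, and $g(\cdot,0)=F$.

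Every member of $\mathcal A(g)$ satisfies (6). For $\alpha(x,t)=a(x)-st$ with $a|_D=e|_D$, this would force $s\ge n$ for all $n$, which is impossible. Therefore
$$\mathcal M=\{\alpha(\cdot,0):\alpha\in\mathcal A(g)\}=\mathcal N,$$
and Lemma 1 gives the assertion.

(b) Clearly $\tau(F)\le w(e)$ for every extreme $e$. Conversely, let $a\in\mathcal A$ with $\sigma=\sup_{b\preceq a}w(b)<+\infty$. By Lemma 3 the set $Q=Q_{2\sigma}$ is compact, convex and metrizable. By Choquet's theorem [11], $a|_D$ is the barycentre of a probability measure $\mu$ carried by the extreme points of $Q$.

For $x\in D$ consider the open set $O_x=\{b\in Q:\gamma_b(x)>\sigma\}$. Suppose that $m=\mu(O_x)>0$. The barycentre $b'\in Q$ of $m^{-1}\mu|_{O_x}$ then satisfies $m\gamma_{b'}\le\gamma_a$ and $\gamma_{b'}(x)>\sigma$, contrary to the definition of $\sigma$. So every $O_x$ is null. Their union is null as well, because $Q$ is second countable.

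Hence there is $e\in\mathcal A$ with $w(e)\le\sigma$ such that $e|_D$ is an extreme point of $Q$. Let $b\preceq e$. By (2) the functions $e\pm t(b-e)$ belong to $\mathcal A$ for small $t>0$. Their gaps to $F$ add up to $2\gamma_e\le2\sigma$, so both restrict to elements of $Q$. Thus $b|_D=e|_D$, and $e$ is extreme. ∎

**Remark 1** Every interval with infimum $0$ occurs in Theorem 2, already with $\dim X\le2$. If $F\ge0$, then $e=0$ is extreme as soon as every affine $b$ with $|b|\le F$ on $D$ vanishes on $D$. Theorem 7(a) then gives $I=F(D)$. This applies to all the following functions, where $c>0$ and $S=\{(x,y):|x|\le1-e^{-y}\}$.

| $F$ | $D$ | $I$ |
|---|---|---|
| $0$ | $\mathbb R$ | $\{0\}$ |
| $cx^2$ | $[-1,1]$ | $[0,c]$ |
| $ce^{-x}$ | $\mathbb R_+$ | $(0,c]$ |
| $cx^2$ | $S$ | $[0,c)$ |
| $c(x^2+e^{-y}/2)$ | $S$ | $(0,c)$ |
| $x^2$ | $\mathbb R$ | $[0,+\infty)$ |
| $e^{-x}$ | $\mathbb R$ | $(0,+\infty)$ |

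In particular, $(RC_\varepsilon)$ is strictly weaker than (RC). The first row also shows that the assumption on $g$ in Theorem 5 cannot be omitted.

### 4.2 The case $X=\mathbb R^n$

Here (H) is automatic, and the threshold can be estimated or computed.

**Theorem 8** *Let $X=\mathbb R^n$ with $n\ge1$.*

*(a) One has $\omega(F)\le\tau(F)\le(n+1)\,\omega(F)$, and the factor $n+1$ is optimal.*

*(b) If $D$ is bounded and has nonempty interior, then*
$$\tau(F)=\inf_y\ \sup_{x\in D}\{F(x)-F(y)-\langle\nabla F(y),x-y\rangle\},$$
*where $y$ runs over the points at which $F$ is differentiable.*

**Proof.** We start with (b). As $D$ has interior points, (2) shows that the extreme minorants are the extreme points of $\operatorname{epi}F^*$. The exposed points of this set are the tangent functions $F(y)+\langle\nabla F(y),\cdot-y\rangle$ [12, Corollary 25.1.2]. They are dense among the extreme points by Straszewicz's theorem [12, Theorem 18.6]. Since $D$ is bounded, $w$ is either continuous on $\mathcal A$ or identically $+\infty$. Now apply Theorem 7(b).

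(a) Let $a\in\mathcal A$ with $\rho=w(a)<+\infty$. Let $1,b_1,\dots,b_k$, where $k\le n$, be a basis of the space $B$ of bounded affine functions on $D$. The image of $D$ under $(b_1,\dots,b_k)$ is bounded and convex, with nonempty interior in $\mathbb R^k$. Choose $\bar x\in D$ that is mapped to its centroid (any point if $k=0$). Minkowski's centroid inequality [3, §34] gives
$$b(\bar x)-\inf_Db\le n\big(\sup_Db-b(\bar x)\big)\qquad(b\in B).$$

Suppose that $b\in\mathcal A$, $w(b)<+\infty$ and $b(\bar x)\ge a(\bar x)$. Then $(b-a)|_D\in B$ and $b-a\le\rho$ on $D$. The centroid inequality yields $b-a\ge-n\rho$ on $D$, so $w(b)\le(n+1)\rho$.

By Lemma 3, some $\bar b$ therefore maximizes $b(\bar x)$ over all $b\in\mathcal A$ with $w(b)<+\infty$. If $b\preceq\bar b$, then $w$ is finite at $b$ and at $\bar b\pm t(b-\bar b)\in\mathcal A$ for small $t>0$. Maximality gives $b(\bar x)=\bar b(\bar x)\ge a(\bar x)$, so $w(b)\le(n+1)\rho$. Thus $\tau(F)\le(n+1)\rho$.

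For optimality, let $D$ be an $n$-simplex with barycentric coordinates $\xi_0,\dots,\xi_n$, and let $F=-\min_i\xi_i$ on $D$. The constant minorant $-1/(n+1)$ shows that $\omega(F)\le1/(n+1)$. The tangent functions are the $-\xi_i$, and $w(-\xi_i)=1$. Hence $\tau(F)=1$ by (b). ∎

The expression in (b) is a Chebyshev radius with respect to the Bregman distance of $F$, a type of quantity studied in [1]. For example, if $F=\frac12\|\cdot\|^2+\delta_D$ and $D$ is a convex body with circumradius $r$, then $\tau(F)=r^2/2$.

### 4.3 The ordinary convex optimization problem

Take $g=\delta_{-K}$. Then $(P)$ is the problem of minimizing $f(x)$ subject to $h(x)\in-K$, and $D=\{x\in\operatorname{dom}f:h(x)\in-K\}$. Theorem 5 with $g_0=0$ strengthens [7, Theorem 9] as follows.

**Theorem 9** *Suppose that $f$ is continuous at an interior point of $D$, and fix any $\varepsilon>0$. Then $\operatorname{epi}f^*+\bigcup_{\lambda\in K^*}\operatorname{epi}(\lambda h)^*$ is closed if and only if, for all $x\in D$,*
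$$\partial_\varepsilon(f+\delta_{-K}\circ h)(x)=\bigcup_{\substack{\lambda\in K^*,\ \varepsilon_1,\varepsilon_2\ge0\\ \varepsilon_1+\varepsilon_2-\langle\lambda,h(x)\rangle\le\varepsilon}}\big(\partial_{\varepsilon_1}f(x)+\partial_{\varepsilon_2}(\lambda h)(x)\big).$$

The interior point cannot be dispensed with, as the following variant of [4, Example 3.6] shows. Let $X=Y=\mathbb R$, $K=\mathbb R_+$, $f=0$ and $h(x)=x^2$. Then $\mathcal A=\{a:a(0)\le0\}$ and $\mathcal M=\{a:a(0)<0\}\cup\{0\}$. Hence $(E_\varepsilon)$ holds for every $\varepsilon>0$, while (RC) fails.

## 5 Conclusions

We have characterized the ε-subdifferential formula for $f+g\circ h$ at a prescribed positive tolerance and described all possible sets of tolerances at which it fails. Under (H), the number $\tau(F)$ separates the positive tolerances that imply the closedness condition for every representation of $F$ from those that do not. Under the continuity assumptions of Theorem 5, every positive tolerance implies it. At the borderline $\varepsilon=\tau(F)$, and for $\omega(F)\le\varepsilon<\tau(F)$ when (H) fails, the convex hull criterion of Theorem 4 remains exact, but we do not give a more explicit answer.
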